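# A BARRIER PARTIAL BUNDLE METHOD WITH OPTIMAL DETERMINISTIC COMPLEXITY FOR HIGH-DIMENSIONAL LIPSCHITZ CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Jian and Li proved that a partial bundle method for minimizing the maximum of $m$ convex functions over a convex set finds, in finitely many steps, an $\epsilon$-subgradient of norm at most $\eta$. We determine how many component evaluations this task requires. Suppose that the component subgradients on the feasible set are bounded by $L\ge\eta$, and that the initial optimality gap is at most $\Delta\ge\epsilon$. Put $Q=(L/\eta)\ln(30\Delta/\epsilon)$. We give a deterministic method that uses $O(mQ+Q^2)$ component values and $O(Q^2)$ component subgradients, all at feasible points, without knowing $L$ or $\Delta$. The coefficient of $m$ is thus linear both in $L/\eta$ and in the logarithm. When $L/\eta$, $\Delta/\epsilon$ and the dimension are sufficiently large, the order $mQ+Q^2$ is optimal among deterministic methods that evaluate at feasible points.

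## 1. Introduction

This paper concerns the problem

$$\min\{f(x):x\in C\},\qquad f=\max_{1\le i\le m}f_i, \tag{1}$$

in which each $f_i:\mathbb R^n\to\mathbb R$ is convex, possibly nonsmooth, and $C\ne\emptyset$ is closed and convex. Bundle methods stop when they have found $x\in C$ and $p\in\mathbb R^n$ such that

$$\|p\|\le\eta,\qquad f(y)\ge f(x)+\langle p,y-x\rangle-\epsilon\quad\text{for all }y\in C. \tag{2}$$

We call such a pair a *certificate*. For large $m$, its natural cost is the number of evaluations of individual components.

Gaudioso et al. [7] introduced partial cutting-planes models to save such evaluations. Tang, Jian and Li [19] combined these models with Kiwiel's proximal-projection technique [12]. Their main result [19, Theorem 3.7] is that (2) is reached after finitely many iterations if the initial level set is bounded. It gives no bound on the number of iterations or evaluations.

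Complexity bounds for proximal bundle methods appear in [11, 13, 6, 14], and Liang and Monteiro [13] also treat practical stopping tests. These works count evaluations of the whole objective, each of which costs $m$ component values in (1). Without growth conditions, their bounds are polynomial in $1/\epsilon$. For the related goal of near-stationarity, Davis and Drusvyatskiy [5] adapted the regularization scheme of Allen-Zhu [1] and obtained a bound proportional to $\eta^{-2}$ times a cubed logarithm.

For accuracy $\epsilon$ in the objective on a ball of radius $R$, the subgradient method uses $O(m(LR/\epsilon)^2)$ component values. Randomization reduces this to $m(LR/\epsilon)^{2/3}+(LR/\epsilon)^2$ up to logarithms [3, 2]; those results do not concern certificates. For averages of functions, Woodworth and Srebro [20] proved the deterministic lower bound $\Omega(mLR/\epsilon)$ and matched it using proximal oracles.

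We work with deterministic methods that use only values and subgradients, under the following assumption on (1) and the starting point $x^1\in C$.

**Assumption 1.** $\|g\|\le L$ for all $i$, all $x\in C$ and all $g\in\partial f_i(x)$, and $f(x^1)-\inf_Cf\le\Delta<\infty$.

This assumption neither implies nor follows from that of [19]; both hold if $C$ is bounded. We take $0<\eta\le L$ and $0<\epsilon\le\Delta$, since otherwise $x^1$ already has a certificate, and write

$$N=\ln(30\Delta/\epsilon),\qquad Q=(L/\eta)N .$$

Under these conditions we compute a certificate with **$O(mQ+Q^2)$ component values and $O(Q^2)$ component subgradients**. We also prove that, in high dimension and for large $L/\eta$ and $\Delta/\epsilon$, every deterministic method with feasible evaluation points needs $\Omega(mQ+Q^2)$ evaluations.

The main contribution is the term $mQ$. A restart scheme would treat about $N$ accuracy scales separately and let $\|p\|^2$ grow by $\eta^2/N$ on each. The strongly convex lower bound in [20] suggests a cost of $m(L/\eta)\sqrt N$ per scale, hence $m(L/\eta)N^{3/2}$ in total. Our basic algorithm avoids this loss by carrying one potential function through all scales. A barrier decides how often each component is evaluated, which also avoids any factor $\log m$.

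Several ingredients are classical: subgradient aggregation [10], geometrically decreasing steps [8], the barrier of the second-order cone [17], and the use of stale multipliers that are corrected later, as in extrapolated and optimistic primal-dual methods [4, 18].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 removes the need to know $L$ and $\Delta$. Lower bounds and conclusions follow in Sections 5 and 6.

## 2. The algorithm

Dividing the $f_i$, $\eta$, $\epsilon$ and $\Delta$ by $2L$, we assume in Sections 2 and 3 that $L=1/2$. Set

$$\beta=\frac{\eta}{12}\le\frac1{24},\qquad P=\frac N\beta=24Q>81,\qquad \lambda=\frac1{10P},\qquad M=\max\{m,\lceil 8P\rceil\}.$$

There are $M$ *slots*. Slot $j$ is assigned a component $i(j)$, and every component gets at least one slot.

We work in $\mathbb R^n\times\mathbb R$ and put $e=(0,1)$. Define

$$\mathcal K=\{(a,s):\|a\|\le s\},\qquad K_i=\{(x,r): f_i(u)+\|x-u\|\le r\text{ for some }u\in C\}.$$

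Each $K_i$ is convex, and $K_i+\mathcal K\subseteq K_i$. For $D=(a,s)\in\operatorname{int}\mathcal K$, let

$$\phi(D)=-\frac12\ln\frac{s^2-\|a\|^2}{\beta^2}+\frac s\beta-1,\qquad \pi(D)=-\nabla\phi(D)=\frac{(-a,s)}{s^2-\|a\|^2}-\frac e\beta,$$

$$\sigma(D)=s-\|a\|,\qquad \nu(D)=\frac1{\sigma(D)}+\frac1\beta .$$

The algorithm stores:

- a center $\xi=(x,r)$, a scale $\rho>0$, and two vectors $z,v\in\mathbb R^{n+1}$;
- an affine function $H$ on $\mathbb R^{n+1}$, which aggregates all cutting planes;
- for each slot, a point $u_j\in K_{i(j)}$, a vector $D_j$, a past scale $\rho_j$ and a clock $t_j$.

We abbreviate $\pi_j=\pi(D_j)$, $\nu_j=\nu(D_j)$ and $\omega_j=1-\rho/\rho_j$. A hat denotes projection onto $C$.

**Algorithm 2.1.** (Barrier partial bundle method)

**Step 0. Initialization.** Set $\rho=\bar\rho:=\Delta/\beta$, $\xi=(x^1,f(x^1)+\Delta)$, $z=v=0$ and $H=H_0$, where $H_0(x',r')=(f(x^1)-\Delta-r')/\beta$. For all $j$, set $u_j=(x^1,f(x^1))$, $D_j=\beta e$, $\rho_j=\bar\rho$ and $t_j=0$.

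**Step 1. Stopping criterion.** If $\rho/\bar\rho\le\epsilon/(10\Delta)$, write $H-(\rho/\bar\rho)H_0$ in the form $(x',r')\mapsto\bar\Lambda(\ell(x')-r')$, return $\hat x$ and $p=\nabla\ell$, and STOP.

**Step 2. Move.** Compute

$$b=\frac1{60\sum_j\nu_j},\qquad d=b\Big(M\nabla H+\sum_j\frac\rho{\rho_j}\pi_j\Big),\qquad w=v+d .$$

Set $\xi:=\xi+b\rho w$, and then $\rho:=(1-b)\rho$, $H:=(1-b)H$, $v:=v+d/M$. Add $60b\nu_j+1/M$ to each $t_j$.

**Step 3. Projection and test.** If all $t_j<1$, go to Step 1. Otherwise choose $j$ with $t_j\ge1$, and let $i=i(j)$ and $(y,s)=\xi+\rho z$. If $f_i(\hat y)+\|y-\hat y\|\le s$, go to Step 5.

**Step 4. Null step.** Take $g\in\partial f_i(\hat y)$. Let $q=(y-\hat y)/\|y-\hat y\|$, or $q=0$ if $y\in C$, and

$$h(x',r')=f_i(\hat y)+\langle g+\tfrac32q,\,x'-\hat y\rangle-r'.$$

Set $H:=H+\lambda h$ and $z:=z-\lambda\nabla h$, and go to Step 3.

**Step 5. Acceptance.** With $\omega=\omega_j$, set $u_j:=(1-\omega)u_j+\omega(y,s)$. Compute

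$$D'=(\xi-u_j)/\rho,\qquad \pi'=\pi(D'),\qquad d=\omega(\pi'-\pi_j).$$

Set $z:=z-\omega\pi'/M$, $v:=v+d/M$, $D_j:=D'$, $\rho_j:=\rho$, $t_j:=0$, and go to Step 3.

**Remark 1.**

- (On Step 2) The clock of slot $j$ runs fast when $D_j$ is near the boundary of $\mathcal K$. Components whose upper estimates are nearly tight are therefore evaluated more often.
- (On Step 4) Since $q$ is normal to $C$ at $\hat y$, we have $h(x',r')\le f(x')-r'$ for $x'\in C$. Since $\|g\|\le1/2$, we also have $\|\nabla h\|^2\le5$ and $h(y,s)\ge f_i(\hat y)+\|y-\hat y\|-s>0$.
- (On Step 5) The accepted point belongs to $K_{i(j)}$, so $u_j$ remains in $K_{i(j)}$.

## 3. Global convergence and complexity

We show that $z$ and $v$ stay bounded and derive everything else from this. We first record the properties of the barrier.

**Lemma 3.1.** *The function $\phi$ is convex and nonnegative, and $\|\pi(D)\|\le\nu(D)$. Let $\sigma,\nu,\pi$ be the values at $D$, and suppose $\|D'-D\|\le\sigma/3$. Then $D'\in\operatorname{int}\mathcal K$, and $\pi'=\pi(D')$ satisfies*

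$$\|\pi'\|\le2\nu,\qquad \langle\pi',e\rangle\ge\frac\nu3-\frac4{3\beta}, \tag{3}$$

$$\phi(D')-\phi(D)\le-\langle\pi',D'-D\rangle-\frac{\sigma^2}8\|\pi'-\pi\|^2. \tag{4}$$

*Proof.* We have $\phi\ge s/\beta-1-\ln(s/\beta)\ge0$. The eigenvalues of $\nabla^2\phi$ are among $(s\pm\|a\|)^{-2}$ and $(s^2-\|a\|^2)^{-1}$, so they lie in $(0,\sigma^{-2}]$. The vector $(-a,s)/(s^2-\|a\|^2)$ has norm at most $1/\sigma$ and last coordinate at least $1/(2\sigma)$.

The function $\sigma(\cdot)$ is $\sqrt2$-Lipschitz, so it lies in $[\sigma/2,3\sigma/2]$ on the ball of radius $\sigma/3$ about $D$. This gives (3), and shows that $\nabla\phi$ is $4/\sigma^2$-Lipschitz on that ball. Hence $X=D-(\sigma^2/4)(\pi'-\pi)$ lies in the ball. The convex function $\chi=\phi+\langle\pi',\cdot\rangle$ is minimized at $D'$, and $\nabla\chi(D)=\pi'-\pi$. Therefore
$$\chi(D')\le\chi(X)\le\chi(D)-\sigma^2\|\pi'-\pi\|^2/8,$$
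which is (4). ∎

An *event* is a move, a null step or an acceptance. A *window* of slot $j$ starts with the first move after an acceptance of $j$ (or after Step 0), and ends just before the next acceptance of $j$.

Put $W_j=(\xi-u_j)/\rho_j-D_j$. Both $\omega_j$ and $W_j$ vanish before a window starts. Move $k$, with data $b_k,d^k,w^k$, increases $\omega_j$ by $\omega_{jk}:=b_k\rho/\rho_j=b_k(1-\omega_j)$ and increases $W_j$ by $\omega_{jk}w^k$. Summing over the moves of the current window gives

$$\omega_j=\sum_k\omega_{jk},\qquad W_j=\sum_k\omega_{jk}w^k. \tag{5}$$

Since $(1-\omega_j)/\rho=1/\rho_j$, in Step 5 we have

$$D'-D_j=W_j-\omega_jz, \tag{6}$$

with the right-hand side evaluated before the acceptance.

**Lemma 3.2.** *As long as the algorithm is well defined:*

(a) *$\nu_j\omega_j\le1/20$, and every move satisfies $0.99/60\le\sum_j\nu_j\omega_{jk}\le1/60$;*

(b) *a window contains at most $4M$ moves and acceptances, and the total number of acceptances is at most twice that of moves;*

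(c) *$\sum_kb_k\le N$;*

(d) *$\nabla H+z+v-\frac1M\sum_j\omega_j\pi_j=-e/\beta$.*

*Proof.* All clocks are below 1 before a move, and a move adds exactly 2 to their sum. Thus $t_j<3$. As $\nu_j$ is constant in a window, $\nu_j\omega_j\le t_j/60\le1/20$. In particular $\omega_j\le\beta/20<0.01$, and (a) follows.

A window has at most $M$ moves. Each acceptance lowers the sum of the clocks by at least 1, so a window has at most $M+2M$ acceptances. The same count from Step 0 gives the rest of (b).

Before any move, $\rho/\bar\rho>\epsilon/(10\Delta)$. Hence $\sum b_k\le\ln(10\Delta/\epsilon)+1\le N$, which is (c).

Identity (d) holds initially. A move changes its left-hand side by $-b\nabla H+d/M-\frac bM\sum_j(\rho/\rho_j)\pi_j=0$. A null step changes it by $\lambda\nabla h-\lambda\nabla h=0$, and an acceptance by $(-\omega\pi'+d+\omega\pi_j)/M=0$. ∎

In the next two lemmas we fix an initial sequence of events and suppose that

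$$\|z\|\le3,\qquad \|v\|\le3 \tag{7}$$

holds *before* each of them. The conclusions also hold after the last one. Let $\Lambda=-\langle\nabla H,e\rangle$. To each acceptance attach the number $\alpha=\nu_j\omega_j\le1/20$, evaluated before it.

**Lemma 3.3.** *The events are well defined, and at all times $\xi\in\bigcap_iK_i$, $\|W_j\|\le3.05\,\omega_j$ and*

$$\|\nabla H+e/\beta\|\le7,\qquad 0.7/\beta\le\Lambda\le1.3/\beta. \tag{8}$$

*There are at most $14P^2$ null steps and at most $516PM$ moves, and $\sum\alpha\le8.4PM$.*

*Proof.* We proceed event by event. By Lemma 3.2(a),(d), (8) holds whenever $\|z\|,\|v\|\le3.1$. In a move we have $b\le\beta/(60M)$, so $\|d\|\le(1.3+1)/60<0.05$ and $\|w\|\le3.05$. The bound on $W_j$ follows from (5).

Since $\omega_j\le\sigma(D_j)/20$, the vector $W_j$ has norm at most $\sigma(D_j)/3$. So does the vector (6), whose norm is at most $6.05\,\omega_j$. Consequently Lemma 3.1 applies in Step 5. Also $\xi=u_j+\rho_j(D_j+W_j)\in K_{i(j)}$. Every event changes $z$ and $v$ by less than $0.1$, so (8) holds after it.

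Let $n_0$ be the number of null steps. Each adds $\lambda$ to $\Lambda$, and a move subtracts $b\Lambda$. By (8) and Lemma 3.2(c), $\lambda n_0\le7+1.3P\le1.4P$. That is, $n_0\le14P^2$.

Summing over acceptances, we have $\langle z,e\rangle=\lambda n_0-\frac1M\sum\omega\langle\pi',e\rangle$ and $\sum\omega\le M\sum b_k\le MN$. Hence (3) gives

$$\frac1M\sum\alpha\le3(1.4P+3.1)+4P\le8.4P.$$

If there are $T$ moves, then (5) and Lemma 3.2(a) give $0.99\,T/60\le\sum\alpha+M/20\le8.5PM$. Thus $T\le516PM$. ∎

The key estimate concerns the potential

$$\Psi=\frac12\|z\|^2+\frac12\|v\|^2-\frac{H(\xi)}\rho+\frac1M\sum_j\big(\phi(D_j)-\langle\pi_j,W_j\rangle\big).$$

Because $H$ and $\rho$ shrink by the same factor, a change of scale costs nothing in $\Psi$.

**Lemma 3.4.** *After the last event,*

$$\tfrac12\|z\|^2+\tfrac12\|v\|^2-H(\xi)/\rho\le3. \tag{9}$$

*Proof.* Initially $\Psi=2$. We bound the change $\delta\Psi$ in each type of event.

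In a null step, $h(\xi+\rho z)>0$ gives $-h(\xi)/\rho\le\langle\nabla h,z\rangle$. This cancels the linear term in the change of $\frac12\|z\|^2$, so $\delta\Psi\le\frac52\lambda^2$. All null steps together contribute at most $0.35$.

In a move, the last two terms of $\Psi$ change by $-\langle d,w\rangle/M$. As $w=v+d$,

$$M\,\delta\Psi=\langle d,v-w\rangle+\frac{\|d\|^2}{2M}\le-\frac12\|d\|^2. \tag{10}$$

In an acceptance, $\|\omega\pi'\|\le2\alpha$ and $\|d\|\le3\alpha$. Apply (4) and (6), and use $\sigma(D_j)\ge1/\nu_j$. The terms $\pm\omega\langle\pi',z\rangle$ cancel, and with $\bar w=W_j/\omega$ we obtain

$$M\,\delta\Psi\le\langle d,v-\bar w\rangle-\frac{\|d\|^2}{8\alpha^2}+\frac{13\alpha^2}{2M}\le4\alpha^2\|v-\bar w\|^2-\frac12\|d\|^2+\frac{13\alpha^2}{2M}. \tag{11}$$

The last terms contribute at most $\frac{13}{40}\sum\alpha/M^2\le0.35$ to $\Psi$, since $M\ge8P$.

It remains to absorb the terms $4\alpha^2\|v-\bar w\|^2$. Let $S$ be the sum of $\|d\|^2$ over the moves and acceptances in the window that has just ended. Let $v^k$ be the value of $v$ before move $k$ of this window. By Lemma 3.2(b) and the Cauchy–Schwarz inequality, $\|v-v^k\|^2\le4S/M$. By (5), $\bar w$ is a convex combination of the vectors $v^k+d^k$, with weights $\omega_{jk}/\omega$. Therefore

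$$4\alpha^2\|v-\bar w\|^2\le\frac{32\alpha^2}MS+8\alpha\sum_k\nu_j\omega_{jk}\|d^k\|^2 .$$

Each event lies in at most $M$ windows, and $\sum_j\nu_j\omega_{jk}\le1/60$. The sum of these bounds over all acceptances is thus at most

$$\Big(\frac{32}{400}+\frac8{1200}\Big)\sum\|d\|^2,$$

where the last sum runs over all moves and acceptances. This is absorbed by the negative terms in (10) and (11). Hence $\Psi\le2.7$. Since $\phi\ge0$ and $|\langle\pi_j,W_j\rangle|\le3.05/20$, (9) follows. ∎

We can now prove the main result.

**Theorem 3.5.** *Let Assumption 1 hold, with $0<\eta\le L$ and $0<\epsilon\le\Delta$. Then Algorithm 2.1 is well defined and returns a certificate $(\hat x,p)$. It uses at most*

$$25000\,Q\max\{m,200Q\}$$

*component values and at most $10^4Q^2$ component subgradients, all at points of $C$.*

*Proof.* We first show that, if $\xi=(x,r)\in\bigcap_iK_i$, then every affine $\ell'$ with $\|\nabla\ell'\|\le1/2$ satisfies

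$$f(\hat x)-\ell'(\hat x)\le r-\ell'(x). \tag{12}$$

Choose $i$ active at $\hat x$, a subgradient $g\in\partial f_i(\hat x)$, and $u\in C$ with $f_i(u)+\|x-u\|\le r$. Then
$$f(\hat x)\le f_i(u)+\|g\|\|\hat x-u\|\le f_i(u)+\tfrac12\|x-u\|.$$
Also $\ell'(x)-\ell'(\hat x)\le\frac12\|x-\hat x\|\le\frac12\|x-u\|$. Adding these inequalities gives (12).

Next we prove (7) by induction. It holds initially; suppose it holds before every event up to the current one. After that event, write $H(x',r')=\Lambda(\ell'(x')-r')$. The function $\ell'$ is a convex combination of cutting planes and the constant $f(x^1)-\Delta$, so $\ell'\le f$ on $C$. By (8), $\|\nabla\ell'\|\le10\beta\le1/2$. Now (12) gives $H(\xi)\le0$, and (9) gives $\|z\|,\|v\|\le\sqrt6<3$.

Lemmas 3.3 and 3.4 therefore apply throughout, and the algorithm stops. It uses at most $14P^2$ subgradients and at most $m+14P^2+1032PM\le1035PM$ values. The stated counts follow from $P=24Q$.

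At termination $\rho/\bar\rho\le0.1$. So (8) gives $\bar\Lambda\ge0.6/\beta$ and $\|p\|\le7\beta/0.6\le\eta$. The function $\ell$ is a convex combination of cutting planes, so $\ell\le f$ on $C$. Taking $\ell'=0$ in (12) shows that $r\ge f(\hat x)$, and hence $H_0(\xi)\le0$. By (12) and (9),

$$f(\hat x)-\ell(\hat x)\le r-\ell(x)\le\frac{-H(\xi)}{\bar\Lambda}\le5\beta\rho=\frac{5\Delta\rho}{\bar\rho}\le\epsilon .$$

Together with $\ell\le f$ on $C$, this is (2). ∎

## 4. Improvement by parameter estimation

The method of [19] needs neither $L$ nor $\Delta$. We can also dispense with them, at the price of a constant factor. Subgradient norms below refer to the unscaled functions.

**Algorithm 4.1.** (Barrier partial bundle method with estimated parameters)

**Step 0. Initialization.** Set $L'=\eta$ and $N'=\ln30$.

**Step 1. Trial run.** Run Algorithm 2.1 from $x^1$ with $L'$ and $\Delta'=\epsilon\exp(N')/30$ in place of $L$ and $\Delta$. Interrupt it as soon as (7) fails or a subgradient of norm greater than $L'$ is returned.

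**Step 2. Verification.** For the last center, compute $f(\hat x)$ and a subgradient at $\hat x$ of an active component. If the run was not interrupted, $\|p\|\le\eta$ and $f(\hat x)-\ell(\hat x)\le\epsilon$, STOP.

**Step 3. Updating.** If a subgradient in Step 1 or 2 had norm greater than $L'$, double $L'$. Otherwise double $N'$. Go to Step 1.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.5, Algorithm 4.1 returns a certificate using $O(mQ+Q^2)$ component values and $O(Q^2)$ component subgradients.*

*Proof.* Cutting planes are valid whatever $L'$ and $\Delta'$ are, so a pair that passes Step 2 is a certificate. Lemmas 3.3 and 3.4 use only (7) and the norms of the subgradients actually computed. Hence each run costs $O(mQ'+Q'^2)$ values and $O(Q'^2)$ subgradients, where $Q'=L'N'/\eta$.

Suppose that $\Delta'\ge\Delta$ and that all subgradients seen in Steps 1 and 2 have norm at most $L'$. Then (12) holds at the last center, because its proof needs only the subgradient of Step 2. The proof of Theorem 3.5 now shows that (7) has not failed there, and that the test in Step 2 is passed.

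Thus $N'$ is doubled only when $N'<N$, and $L'$ is doubled only when $L'<L$. It follows that $Q'\le4Q$. Each unsuccessful run doubles $Q'$, so the costs are bounded by geometric sums. ∎

## 5. Lower bounds

Consider a deterministic method that knows $C,x^1,m,L,\Delta,\eta,\epsilon$. A *call* at $(i,y)$, with $y\in C$, returns $f_i(y)$ and some element of $\partial f_i(y)$. We may assume that no call is repeated. The method need only output a point $x$ for which a certificate exists.

In this section the dimension is as large as required, and the symbols of Sections 2–4 are reused. We scale the function and the variable so that $L=2$ and $\Delta=1$, and put $\kappa=L/\eta$ and $x^1=0$.

The first bound combines the rounds of Woodworth and Srebro [20] with a chain whose solution decays geometrically, as in [16].

**Lemma 5.1.** *Let $m\ge2$, $\kappa\ge16$, $\epsilon\le1/32$ and $C=\mathbb R^n$. In the worst case, the method makes more than $\lfloor m/2\rfloor T$ calls, where $T=\lfloor(\kappa/8)\log_4(1/(8\epsilon))\rfloor$.*

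*Proof.* Let $K=\kappa/8$ and $q=1-1/K$. For orthonormal $v_0,\dots,v_T$, write $x_k=\langle v_k,x\rangle$ and define

$$r_0=x_0/\sqrt K-1,\qquad r_k=x_k-qx_{k-1}\ \ (1\le k\le T),\qquad f_i(x)=\|(r_k)_{k\in S_i}\|.$$

Every $S_i$ contains $0$. The components are 2-Lipschitz, $f(0)=1$, and $f=0$ where $x_k=x_k^*:=\sqrt Kq^k$ for all $k$.

Suppose that at most $\lfloor m/2\rfloor T$ calls are made. Divide them into $T$ consecutive rounds of $\lfloor m/2\rfloor$ calls, the last ones possibly shorter or empty. Fix $v_0$. During round $k$, answer as if only $r_0,\dots,r_{k-1}$ existed. After round $k$, put $k$ into $S_i$ for every $i$ not called in that round. Then choose $v_k$ orthogonal to all points called so far and, for $k=T$, to the output.

At a call of round $k$, the residual $r_k$ is absent from the called component and all later residuals vanish. The answer thus comes from a convex minorant of $f_i$ that is exact at that point, so it is valid.

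Each $k$ belongs to at least half of the sets $S_i$, so $\|r\|\le\sqrt2f$. With $r'=(r_1,\dots,r_T)$, this gives $|r_0|+\|r'\|\le2f$. Moreover,

$$x_k-x_k^*=\sqrt Kq^kr_0+\sum_{j=1}^kq^{k-j}r_j,\qquad \sum_{k\ge0}q^{2k}\le\sum_{k\ge0}q^k=K.$$

By Young's convolution inequality, $x$ is within distance $2Kf(x)$ of a minimizer. At the output, (2) then gives $f(x)\le2K\eta f(x)+\epsilon=f(x)/2+\epsilon$, so $f(x)\le2\epsilon$.

On the other hand $x_T=0$, so the Cauchy–Schwarz inequality gives $q^T\le2f(x)$. Since $q^K\ge1/4$, we get $f(x)\ge4\epsilon$, a contradiction. ∎

Lemma 5.1 proves optimality when $m\ge Q$. To cover the remaining values of $m$, we show that the term $Q^2$ cannot be dropped. We nest max-type functions of Nemirovski and Yudin [15] by means of Moreau envelopes; smoothing was used for other lower bounds in [9].

Take integers $S\ge J\ge1$ and put

$$K=\lfloor\sqrt S\rfloor,\qquad a_j=256^{-j},\qquad \theta_j=a_{j+K},\qquad \sigma=\theta_J .$$

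A *piece* $(j,k)$, with level $1\le j\le J$ and $1\le k\le S$, has a coordinate $y_{jk}$ and a height $h_{jk}\in[a_j,3a_j]$. Heights in level $j$ are at least $a_j/S$ apart. Let $\gamma_d=8\cdot16^{-d}$ for $1\le d\le K$, and $\gamma_d=0$ for $K<d\le\infty$. For $j<l\le\infty$, put

$$\psi_{jl}(u)=\max_{\gamma_{l-j}\le\gamma\le1/2}\{-(1-\gamma)u-\gamma^2a_j\},\qquad \psi_j=\psi_{j\infty}.$$

These functions are convex, have slopes in $[-1,-\frac12]$, and are nondecreasing in $l$. The value $\psi_{jl}(0)$ is $-64a_l$ if $l-j\le K$, and $0$ otherwise. For $u\ge0$, maximizing over $\gamma$ gives

$$\psi_j(u)-\psi_{jl}(u)=a_j\big(\gamma_{l-j}-u/(2a_j)\big)_+^2\le64a_l. \tag{13}$$

Define recursively

$$G_l(y)=\max\Big\{0,\max_{j<l,\,k}\big[E_j(y)+h_{jk}+\psi_{jl}(y_{jk})\big]\Big\},\qquad E_l(y)=\min_z\Big\{G_l(z)+\frac{\|z-y\|^2}{64a_l}\Big\},$$

and let $F=G_\infty$. All these functions are convex and nonincreasing in each coordinate. Also $E_j\le G_j\le G_l$ for $j<l$, and $E_j$ depends only on levels below $j$.

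Let $y\ge0$. If a piece of level $j$ is active in $G_l(y)$, then at $y$ we have
$$E_j+3a_j\ge G_j\ge E_j+16a_j\|\nabla E_j\|^2,$$
so $\|\nabla E_j(y)\|\le1$. Hence all subgradients of $G_l$ and $F$ at $y$ have norm at most $\sqrt2$. The minimizer in $E_l(y)$ is $z=y-32a_lg$ for some $g\in\partial G_l(z)$, and $g\le0$. Thus

$$z\ge y,\qquad \|z-y\|\le32\sqrt2\,a_l. \tag{14}$$

Let $F_l$ be the maximum defining $F$, restricted to levels $j\le l$. Since $E_l\le F_{l-1}$, we have $F_l(y)\le F_{l-1}(y)+3a_l$. Therefore

$$F(y)\le F_l(y)+a_l/4,\qquad 0\le F(y)\le1/4. \tag{15}$$

A superscript $R$ denotes the same construction using only the pieces in a set $R$. The preceding facts hold for it too, and $E_j^R\le E_j$.

**Lemma 5.2.** *Let $y\ge0$. Suppose that either* (a) *$V=F^R(y)$, or* (b) *a piece $*\notin R$, of level $j^*$, has $y_*\le\sigma$ and*

$$V=E^R_{j^*}(y)+h_*+\psi_{j^*}(y_*)\ge F^R(y)+\theta_{j^*}.$$

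*If all other pieces outside $R$ satisfy $E_j^R(y)+h_{jk}\le V-\theta_j$, then $F(y)=V$.*

*Proof.* We show by induction on $l$ that $E_l(z)\le\max\{E_l^R(z),V-4a_l\}$ for all $z\ge y$. For $z'\ge y$, the induction hypothesis bounds the term $(j,k)$ of $G_l(z')$ by

$$\max\{V-a_j,\ E_j^R(z')+h_{jk}+\psi_{jl}(z'_{jk})\}.$$

For a piece in $R$, the second entry is at most $G_l^R(z')$. For a piece outside $R$, it is at most $V-63a_l$: use $\psi_{jl}(0)=-64a_l$ if $l-j\le K$, and $\theta_j\ge256a_l$ otherwise. The only exception is the piece $*$ when $l-j^*>K$.

If there is no exception, let $z'$ be the minimizer in $E_l^R(z)$. By (14), $E_l(z)\le\max\{E_l^R(z),V-31a_l\}$.

In the exceptional case, obtain $z'$ by adding $16a_l$ to $z_*$. The term of $*$ is then at most $V-8a_l$, and $G_l^R(z')\le F^R(y)\le V-256a_l$. Hence $E_l(z)\le V-8a_l+4a_l$, which completes the induction.

It follows that every term of $F(y)$ is at most $V$. The reverse inequality follows from $E_j\ge E_j^R$. ∎

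**Lemma 5.3.** *Let $y\ge0$, and suppose that at least $J/2$ levels have a coordinate at most $\sigma$. Then some $D\ge0$ satisfies $\|D\|\le900a_J\sqrt{S/J}$ and $F(y+D)\le F(y)-a_J/2$.*

*Proof.* Fix such a level $l$, and let $z$ be the minimizer in $E_l(y)$. Then $G_l(z)\le E_l(y)\le F(y)-a_l+\sigma$. Put $A_{ll}=\{1,\dots,S\}$ and, for $j<l$,

$$A_{jl}=\{k:E_j(z)+h_{jk}+\psi_j(z_{jk})>G_l(z)\}.$$

If $j<l$ and $k\in A_{jl}$, then (13) forces $l-j\le K$ and $z_{jk}<2\gamma_{l-j}a_j$. Consequently

$$0<h_{jk}+E_j(z)-G_l(z)\le-\psi_{jl}(z_{jk})\le2\gamma_{l-j}a_j .$$

The spacing of the heights now gives $|A_{jl}|\le1+16^{1-(l-j)}S$.

Add $128a_l$ to $z_{jk}$ for all $j\le l$ and $k\in A_{jl}$, and call the result $z^l$. By (13) and the slope bound, $F_l(z^l)\le G_l(z)$. By (15), $F(z^l)\le F(y)-a_l/2$.

Let $D$ be the average of $(a_J/a_l)(z^l-y)$ over the levels in question. Convexity gives the claimed decrease. For each $j$,
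$$\sum_l|A_{jl}|^{1/2}\le\sqrt S+K+\tfrac43\sqrt S\le\tfrac{10}3\sqrt S.$$
With (14), this yields

$$\|D\|\le46a_J+\frac{128a_J}{J/2}\cdot\frac{10}3\sqrt{JS}\le900a_J\sqrt{S/J}.\qquad∎$$

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $L/\eta\ge14400$ and $\Delta/\epsilon\ge2048$, and let $n$ be sufficiently large. Every deterministic method that makes its calls in $C$ and always outputs a point having a certificate makes at least $c(mQ+Q^2)$ calls on some problem satisfying Assumption 1.*

*Proof.* By Lemma 5.1, and since $Q\le Q^2$, it suffices to prove a bound of order $Q^2$. Let $J$ be the largest integer with $a_J>4\epsilon$, and put

$$S=J\lfloor(\kappa/14400)^2\rfloor,\qquad B=1800\sqrt{S/J},\qquad C=\{x\ge0:\|x\|\le B\}.$$

Then $JS$ is of order $Q^2$. Take $n>JS+B^2/\sigma^2$, so that every point of $C$ has more than $JS$ coordinates that are at most $\sigma$. All components will equal $F$, with the pieces assigned to distinct coordinates of $x$.

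Suppose that at most $JS/2$ calls are made. Start with $h_{jk}=(3-k/S)a_j$ and with the set $R$ of assigned pieces empty. At a call, let $*$ maximize $E_j^R(y)+h_{jk}-2\theta_j$ over the unassigned pieces, and proceed as follows.

- If the maximum is at most $F^R(y)$, answer with the value and a subgradient of $F^R$.
- Otherwise assign $*$ to an unused coordinate at which the called point is at most $\sigma$. Answer with the value and a subgradient of $E^R_{j^*}(y)+h_*+\psi_{j^*}(y_*)$.

Then lower the height of every piece that is still unassigned by $3\theta_j$, where $j$ is its level.

As $\psi_{j^*}(y_*)\ge-\sigma\ge-\theta_{j^*}$ in the second case, the hypotheses of Lemma 5.2 now hold with the set $R$ from before the call. They persist, because assigned heights never change and the others only decrease. Each answer therefore comes from a convex minorant of the final $F$ that is exact at the called point. The spacing of the heights is preserved, since $*$ is the highest unassigned piece of its level. The heights stay at least $a_j$, since $\frac32JS\le\frac32(K+1)^4\le256^K$.

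When the method outputs $x$, at least $J/2$ levels still have an unassigned piece. Assign all remaining pieces to unused coordinates at which $x$ is at most $\sigma$. Take $D$ from Lemma 5.3, and let $x'\in C$ be the projection of $x+D$ onto the ball of radius $B$. Then $\|x'-x\|\le\|D\|$. Convexity along the segment from $0$ to $x+D$, together with (15), gives

$$f(x')\le f(x+D)+\frac{\|D\|}{4B}\le f(x)-\frac38a_J .$$

But $\eta\|D\|\le a_J/8$ and $\epsilon<a_J/4$, which contradicts (2). ∎

## 6. Conclusions

Under Assumption 1, the finite termination result of [19] can be replaced by the bound $O(mQ+Q^2)$ on component evaluations, with only $O(Q^2)$ subgradients and no knowledge of $L$ or $\Delta$. In the setting of Theorem 5.4, this bound is optimal up to an absolute constant for every $m$.

The constants have not been optimized, and the method has not been tested numerically. Unlike the method of [19], it stores vectors for every slot and does not guarantee monotone objective values. The corresponding question for randomized methods is not addressed here.
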